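\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\arabic*)}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\V{\mathcal{V}}
\def\U{\mathcal{U}}
\def\eps{\varepsilon}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Spurious Critical Points on the Low-rank Matrix Manifold:\\ Escape at Rank $r-1$, Attraction at Rank $r-2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
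\maketitle

{\footnotesize
\noindent\textbf{Abstract.} The Riemannian gradient flow on rank-$r$ matrices can converge to spurious critical points of lower rank. Hou, Li and Zhang proved, for the least squares cost, that those of rank $r-1$ are almost surely escaped. We show that for general costs their rank restriction is a true threshold. Points of rank $r-1$ are almost surely escaped for every $C^2$ cost. A point of rank $r-2$ can attract an open set of initializations, even when the cost is smooth, strongly convex and arbitrarily close to least squares. Both statements hold for general and for positive semi-definite matrices. For general matrices we also prove a quantitative bound that holds at every rank and for every $C^2$ cost with bounded sublevel sets. With high probability, the time up to $T$ during which the smallest singular value is below $s$ and the normal gradient is not small is at most $s$ times a polynomial in $T$, $\log(1/s)$ and the dimension.

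\smallskip
\noindent\textbf{AMS subject classifications.} 37C10, 37C75, 65K10, 90C26, 15A23\par}

\section{Introduction}

Low-rank matrix problems are often solved by following the Riemannian gradient of a cost $f$ on the manifold $\M_r$ of rank-$r$ matrices \cite{Van}. This manifold is not closed. A trajectory may tend to a matrix of smaller rank, with Riemannian gradient tending to zero, although adding a rank-one matrix to the limit would still decrease $f$ to first order. Such limits are called \emph{spurious critical points}.

There is a good reason to expect that random initialization avoids them. Along such a trajectory the Riemannian Hessian has a negative eigenvalue of size $1/\sigma_r(Z)$, so the limit looks more unstable than any strict saddle. Hou, Li and Zhang \cite{HLZ} studied the cost
\[
f_X(Z)=\tfrac12\|Z-X\|_F^2
\]
and conjectured that the basins of its spurious critical points have measure zero. They proved this for the points of rank $r-1$ on the symmetric positive semi-definite (SPSD) manifold, by rescaling time with $\sigma_r(Z)$. The rescaled vector field is discontinuous at rank $r-2$, and they left the lower ranks open. Their wider aim was to explain why the unmodified method needs no safeguard against loss of rank. For that, one has to know what happens for costs other than $f_X$.

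We answer this question for the gradient flow.
\begin{enumerate}
\item \emph{Almost sure escape fails at rank $r-2$} (Theorem \ref{thm:main}). There are smooth costs, arbitrarily close to $f_X$ in any $C^k$ norm, for which an open set of trajectories converges to one spurious critical point of rank $r-2$. So no bound on the condition number of the Hessian, short of exact isometry, implies almost sure escape.
\item \emph{It never fails at rank $r-1$} (Theorem \ref{thm:one}). This holds for every $C^2$ cost, without isolation or nondegeneracy assumptions.
\item \emph{For general matrices, every failure is slow} (Theorem \ref{thm:time}). We bound the time spent near spurious critical points of all ranks. The bound uses only the sizes of the first two derivatives of $f$ and of the initial density. We also show that almost every trajectory converging to such a point has infinite length, so the costs in (1) cannot be analytic.
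\end{enumerate}

The following example describes the mechanism behind (1).

\begin{example}
Let $Z$ have two small singular values $z_1,z_2$. Let the part of $\nabla f(Z)$ normal to $\M_r$ be diagonal, with entries $1$ and $g$, where $g$ is small. The curvature of $\M_r$ then contributes the growth rates
\[
\pm 1/z_1,\qquad \pm 1/z_2,\qquad \pm g/z_1,\qquad \pm g/z_2
\]
to the linearized flow. The largest of them is always huge. But when $z_2=|g|z_1$, the rates $\pm g/z_2$ coincide with $\pm1/z_1$. An arbitrarily weak coupling, acting long enough, can exchange two modes of equal rate. Suppose that we exchange once while $g>0$ and once while $g<0$. A perturbation that was growing at rate $1/z_1$ is now decaying at that rate. If this is done periodically for all modes, growth and decay cancel, and the damping from the convexity of $f$ wins. The coincidence of rates requires two small singular values.
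\end{example}

\subsection{Related work}

\noindent\textbf{Spurious critical points and apocalypses.} The closest work is \cite{HLZ}. Its companion \cite{HLZfast} gives convergence rates for $f_X$ under assumptions on the trajectory. Levin, Kileel and Boumal \cite{LKB} call the same phenomenon an \emph{apocalypse}, and exhibit one for a discrete method started at a specially chosen point. They, and Olikier, Gallivan and Absil \cite{OGA}, remove it by changing the algorithm. We keep the flow unchanged and ask what a random start achieves.

\medskip
\noindent\textbf{Escape of classical strict saddles.} Gradient methods almost surely do not converge to strict saddles \cite{Lee,HLZsaddle,MB}. These results rest on center-stable manifolds and need only $C^2$ smoothness. Theorem \ref{thm:main} shows that they have no analogue at the deeper singularities of $\overline{\M_r}$. Escape from classical saddles can take exponential time \cite{Du}, and the polynomial bounds of \cite{Jin} use repeated perturbations. Theorem \ref{thm:time} uses only the initial randomness. Its proof borrows from \cite{Jin} the idea of bounding the width of the set of stuck points.

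\medskip
\noindent\textbf{Geometry of the manifold.} The principal curvatures of $\M_r$ are computed in \cite{FL}. For general matrices they sum to zero \cite{BCH}. We use this to bound the loss of volume, and then exclude loss of rank in finite time by an argument of the type used by Aizenman \cite{Aiz}. Lemma \ref{lem:virial} is modeled on the multiplier estimates of Morawetz \cite{Mor}.

\medskip
\noindent\textbf{Spirals and exchange of modes.} Smooth functions with spiraling gradient trajectories are classical \cite{PdM,AMA}. Canceling Lyapunov exponents by exchanging expanding and contracting directions is the method of Ma\~n\'e, Bochi and Viana \cite{BV}. That rotations are products of positive definite matrices is due to Ballantine \cite{Bal}. Our construction combines these ideas with the singular curvature of $\M_r$, which allows the exchanges to continue while the trajectory converges to a point.

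\subsection{Organization of this paper}
Section \ref{sec:pre} fixes the setting. Section \ref{sec:main} constructs the attracting spurious critical point. Section \ref{sec:one} treats rank $r-1$, and Section \ref{sec:time} proves the quantitative bound. Section \ref{sec:disc} lists what remains open. Two auxiliary arguments are given in the appendices.

\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Notations.} We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. The pseudo-inverse is $Z^\dagger$, and $\sigma(Z)=\sigma_r(Z)$ is the $r$-th singular value. A smooth function is \emph{flat} at a point if its Taylor series there is zero. The constants $C$, $c$ and those in $O(\cdot)$ may depend on the cost and the dimensions, except in Section \ref{sec:time}, where they are absolute.

\subsection{Manifold setting}
We consider two cases.
\begin{itemize}
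\item[(G)] $\E=\R^{m\times n}$, and $\M_r$ is the set of matrices of rank $r$, where $1\le r<\min(m,n)$.
\item[(P)] $\E=\mathbb S_n$, the real symmetric matrices, and $\M_r$ is the set of SPSD matrices of rank $r$, where $1\le r<n$.
\end{itemize}
The metric and volume of $\M_r$ are induced by $\E$, and $d=\dim\M_r$. To treat both cases at once, in case (G) we identify $Z$ with the symmetric matrix $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$, keeping the original inner product. Its nonzero eigenvalues are $\pm\sigma_i(Z)$.

Let $P=ZZ^\dagger$ and $P^\perp=I-P$. In both cases the tangent projection is $P_{T_Z}Y=Y-P^\perp YP^\perp$. For $f\in C^2(\E)$ put
\[
G=-\nabla f(Z),\qquad N=P^\perp GP^\perp,\qquad \xi=G-N=-\grad f(Z).
\]
The gradient flow is $\dot Z=\xi(Z)$. Along it, $\frac{\rd}{\rd t}f=-|\xi|^2$.

\begin{definition}[Spurious critical points]
A matrix $Z_\#\in\overline{\M_r}\setminus\M_r$ is a \emph{spurious critical point} if $G(Z_\#)Z_\#=0$ and $G(Z_\#)$ has a positive eigenvalue. The set of those of rank $s$ is denoted by $\mathcal S_s$.
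\end{definition}

In case (G) the second condition just says that $\nabla f(Z_\#)\ne0$. For $f_X$ with $X\in\M_r$, these are the points studied in \cite{HLZ}. Every limit of a trajectory as $t\to\infty$ satisfies the first condition, because $GZ=\xi Z$ and $\int|\xi|^2\rd t<\infty$. Hence a rank-deficient limit is either spurious or first-order stationary on $\overline{\M_r}$.

\subsection{Linearization near the boundary}
The singular part of the linearized flow is the Weingarten map
\begin{equation}\label{eq:W}
W_Z\Delta=N\Delta Z^\dagger+Z^\dagger\Delta N .
\end{equation}

\begin{lemma}[cf.\ \cite{FL}]\label{lem:W}
The operator $W_Z$ is symmetric on $\E$ and vanishes on the normal space. Its nonzero eigenvalues are the numbers $\kappa/\sigma_i(Z)$, where $\kappa$ runs over the nonzero eigenvalues of $N$ and $1\le i\le r$. In case (G), $\tr W_Z=0$ and $\lambda_{\max}(W_Z)=\|N\|/\sigma(Z)$.
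\end{lemma}

\begin{proof}
In case (P), if $Nx=\kappa x$ and $Zq=\sigma_iq$, then $xq^\top+qx^\top$ is an eigenvector with eigenvalue $\kappa/\sigma_i$. In case (G), in rectangular notation,
\[
W_Z\Delta=N\Delta^\top (Z^\dagger)^\top+(Z^\dagger)^\top\Delta^\top N .
\]
For singular triples $(\kappa,x,y)$ of $N$ and $(\sigma_i,u,v)$ of $Z$, the matrices $xv^\top\pm uy^\top$ are eigenvectors with eigenvalues $\pm\kappa/\sigma_i$. In both cases these eigenvectors are tangent and can be chosen mutually orthogonal, and $W_Z$ vanishes on their orthogonal complement.
\end{proof}

For $0<s\le1$ we use the distance
\[
\rho_s(Z,Z')=|Z-Z'|+\|P-P'\|+s\|Z^\dagger-Z'^\dagger\|
\]
on $\M_r$. The constants in the next lemma depend only on bounds for $|G|$ and its Lipschitz constant.

\begin{lemma}[Two-point linearization]\label{lem:lin}
Let $Z_*,Z,Z'\in\M_r$ with $\sigma(Z_*)\ge s/4$, and let $\Delta=Z'-Z$.
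\begin{enumerate}
\item If $|Z-Z_*|\le s/8$, then $\rho_s(Z,Z_*)\le C|Z-Z_*|/s$.
\item If $Z$ and $Z'$ are within $\rho_s$-distance $\eps\le1$ of $Z_*$, then $|P_*^\perp\Delta P_*^\perp|\le2\eps|\Delta|$ and
\[
\xi(Z')-\xi(Z)=W_{Z_*}\Delta+P_{T_{Z'}}\big(G(Z')-G(Z)\big)+K+O(\eps|\Delta|/s),
\]
where $K$ is normal to $\M_r$ at $Z_*$ and $|K|\le8|\xi(Z_*)|\,|\Delta|/s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding $\Delta$ verifies the identities (see \cite{Wed})
\begin{equation}\label{eq:wedin}
\begin{aligned}
P'-P&=P^\perp\Delta Z'^\dagger+Z^\dagger\Delta P'^\perp,\\
Z'^\dagger-Z^\dagger&=-Z^\dagger\Delta Z'^\dagger+P^\perp\Delta (Z'^\dagger)^2+(Z^\dagger)^2\Delta P'^\perp .
\end{aligned}
\end{equation}
They give (1). The first claim in (2) follows from $P^\perp\Delta P'^\perp=0$. For the second, write
\[
\xi(Z')-\xi(Z)=P_{T_{Z'}}(G'-G)+(P'-P)GP'^\perp+P^\perp G(P'-P).
\]
Insert \eqref{eq:wedin} in the last two terms, and replace every factor other than $\Delta$ by its value at $Z_*$. The error is $O(\eps|\Delta|/s)$. The result is $W_{Z_*}\Delta+K$ with $K=P_*^\perp(\Delta Z_*^\dagger\xi_*+\xi_*Z_*^\dagger\Delta)P_*^\perp$, since $Z_*^\dagger G_*=Z_*^\dagger\xi_*$.
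\end{proof}

\section{Main result}\label{sec:main}

\begin{theorem}[Attraction by $\mathcal S_{r-2}$]\label{thm:main}
Let $r\ge3$. Assume $m,n\ge r+5$ in case (G), and $n\ge r+11$ in case (P). There are $X\in\E$ and a spurious critical point $Z_\#$ of $f_X$, of rank $r-2$, with the following property. For every $k\in\mathbb N$ and $\eps>0$ there is $f\in C^\infty(\E)$ such that:
\begin{enumerate}
\item $f-f_X$ is flat at $Z_\#$, is supported in the ball of radius $\eps$ about $Z_\#$, and has $C^k$ norm less than $\eps$;
\item for all $Z_0$ in a nonempty open subset of $\M_r$, the gradient flow of $f$ exists for all $t\ge0$, and
\[
Z_t\to Z_\#,\qquad \grad f(Z_t)\to0 .
\]
\end{enumerate}
In case (G), $X$ has rank $r$. In case (P), $X$ is indefinite and its positive part has rank $r$.
\end{theorem}

For $k\ge2$ and small $\eps$, the cost $f$ is strongly convex, with Hessian as close to the identity as we wish. Its unique minimizer on $\overline{\M_r}$ is that of $f_X$ and lies in $\M_r$. Yet any initialization with a positive density converges to $Z_\#$ with positive probability.

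We prove the theorem in the remaining subsections. We build a surface through $Z_\#$, make the flow spiral slowly on it, and choose the transverse Hessian so that it exchanges modes.

\subsection{A surface through the spurious critical point}
Choose four disjoint closed intervals in $(0,2\pi)$. Choose smooth $2\pi$-periodic functions $a:\R\to[0,1]$ and $b:\R\to[-1,1]$ such that on these intervals, from left to right,
\begin{equation}\label{eq:arcs}
(a,b)=(0,1),\quad(0,-1),\quad(1,1),\quad(1,-1).
\end{equation}
For $x=\varrho(\cos\theta,\sin\theta)$ near $0\in\R^2$, put $u=(\sqrt{1-\varrho^2},x)\in\R^3$, $\Pi=I_3-uu^\top$, and
\[
\mu=e^{-1/(10\varrho)},\qquad z_1=\mu^{1+a(\theta)},\qquad z_2=\mu^{2-a(\theta)},\qquad g=\mu\, b(\theta).
\]
The functions $z_1,z_2,g$ extend smoothly to $x=0$ and are flat there. Define the block diagonal matrices
\begin{align*}
X&=0_2\oplus I_3\oplus0_3\oplus[\,-I_3\oplus0_3\,]\oplus2I_{r-3}\oplus0,\\
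p(x)&=\diag(z_1,z_2)\oplus uu^\top\oplus0_3\oplus[\,0_3\oplus0_3\,]\oplus2I_{r-3}\oplus0,\\
N(x)&=0_2\oplus\Pi\oplus g\Pi\oplus[\,-I_3\oplus(-g\Pi)\,]\oplus0_{r-3}\oplus0 .
\end{align*}
The bracketed blocks are present only in case (P). In case (G) these formulas, and those for $\V$ below, are in rectangular notation.

Let $\Gamma$ be the smooth surface parameterized by $p$, and let $Z_\#=p(0)$. Since $X-Z_\#=N(0)$, the point $Z_\#$ is a spurious critical point of $f_X$ of rank $r-2$. For $x\ne0$, the matrix $p(x)$ lies in $\M_r$, and $N(x)$ is normal to $\M_r$ there.

Next we single out the directions with large curvature. A \emph{slot} is a triple $(j,i,\epsilon)$ with $j,i\in\{1,2\}$ and $\epsilon=\pm1$. To a slot and a vector $y\in\R^3$ we associate a matrix:
\begin{itemize}
\item in case (G), $(ye_i^\top+\epsilon\, e_iy^\top)/\sqrt2$, with $y$ placed in the $j$-th block of size three;
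\item in case (P), $(ye_i^\top+e_iy^\top)/\sqrt2$, with $y$ placed in the $j$-th block of size three if $\epsilon=1$, and in the $(j+2)$-th if $\epsilon=-1$.
\end{itemize}
Here $e_1,e_2$ are the coordinate vectors of the first block. These matrices span a subspace $\V\subset\E$. We identify it isometrically with $\R^{3\times8}$, one column for each slot. Let $D$ be the diagonal $8\times8$ matrix whose entry in slot $(j,i,\epsilon)$ is the \emph{rate} $\epsilon g_j/z_i$, where $g_1=1$ and $g_2=g$.

\begin{lemma}\label{lem:modes}
Let $x\neq0$, and let $W$ be the map \eqref{eq:W} formed with $p=p(x)$ and $N(x)$.
\begin{enumerate}
\item We have $\Gamma\subset\V^\perp$ and $\V\subset T_p\M_r$. For $\eta\in\V$,
\[
W\eta=\Pi\eta D-uu^\top\eta D_0,
\]
where $D_0$ is diagonal and nonnegative.
\item If $x$ is small, then $\ip{W\zeta}{\zeta}\le\frac23|\zeta|^2$ for every $\zeta$ orthogonal to both $\V$ and $T_p\Gamma$.
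\end{enumerate}
\end{lemma}

\begin{proof}
(1) The inclusions hold because $p$ is block diagonal and $e_1,e_2$ lie in its row and column spaces. The formula for $W\eta$ follows from $Ne_i=0$ and $p^\dagger e_i=e_i/z_i$. In case (G), $D_0=0$. In case (P), $D_0$ has the entry $1/z_i$ in slot $(1,i,-1)$ and zeros elsewhere.

(2) The first block of $p^\dagger$ contributes to $W\zeta$ only through the $\V$-component of $\zeta$. So on $\V^\perp$ we may delete this block, and the resulting operator is continuous at $x=0$. By the computation in Lemma \ref{lem:W}, at $x=0$ it has the eigenvalue $1$ on the space of matrices $yu^\top+uy^\top$, with $y\perp u$ in the first block of size three. This space is $T_{Z_\#}\Gamma$. All other eigenvalues are at most $1/2$. The claim follows by continuity.
\end{proof}

\subsection{A slow spiral}
Give $\Gamma$ the metric induced by $\E$, and let $\nabla_\Gamma$ be its gradient.

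\begin{lemma}[Slow spiral]\label{lem:spiral}
There are a smooth function $\psi$ on $\Gamma$ near $Z_\#$, flat at $Z_\#$, an open set $\U\subset\Gamma\setminus\{Z_\#\}$, and a positive unbounded branch of the angle $\theta$ on $\U$, with the following properties. On $\U$,
\begin{equation}\label{eq:mu}
\mu=\theta^{-1/10}\big(1+O(1/\theta)\big).
\end{equation}
Suppose that a $C^1$ curve $p_t$ in $\Gamma$ starts in $\U$ and satisfies $|\dot p+\nabla_\Gamma\psi(p)|\le e^{-2\sqrt\theta}$ while in $\U$. Then it does not leave $\U$, and
\begin{equation}\label{eq:speed}
\dot\theta=e^{-\sqrt\theta}\big(1+O(1/\theta)\big)>0 .
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:spiral}. Two features of these rates matter. Consecutive turns are nearly identical, and one turn takes a very small fraction of the time already elapsed.

\subsection{Exchange of modes}

\begin{lemma}[Cancellation]\label{lem:swap}
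There is a smooth $2\pi$-periodic map $\Sigma:\R\to\mathbb S_8$ with the following property. Along any curve that satisfies \eqref{eq:mu} and \eqref{eq:speed}, with $\theta\ge\theta_0$ and $\theta_0$ large, every solution of
\begin{equation}\label{eq:y}
\dot y=\big(D+\dot\theta\,\Sigma(\theta)\big)y
\end{equation}
satisfies, for $t'\le t$,
\[
|y(t)|\le|y(t')|\exp\Big(C\theta_0^{-3/10}(t-t')+C\theta(t)^{1/5}e^{\sqrt{\theta(t)}}\Big).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: a rotation from symmetric generators.} We have
\[
J:=\begin{pmatrix}0&-1\\1&0\end{pmatrix}=\begin{pmatrix}2&0\\3&1/2\end{pmatrix}\begin{pmatrix}0&-1/2\\2&3\end{pmatrix}.
\]
Each factor has determinant $1$ and trace greater than $2$. It therefore has the form $V\Lambda V^{-1}=(V\Lambda V^\top)(VV^\top)^{-1}$ with $\Lambda$ positive diagonal. Hence $J=e^{S_4}e^{S_3}e^{S_2}e^{S_1}$ with symmetric $S_l$. In a given interval choose smooth bumps $\beta_1,\dots,\beta_4$ of integral one, with disjoint supports in this order. Put $S(\theta)=\sum_l\beta_l(\theta)S_l$. The equation $\rd y/\rd\theta=S(\theta)y$ has propagator $J$ across the interval.

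\smallskip
\textbf{Step 2: definition of $\Sigma$.} On each interval in \eqref{eq:arcs}, form two pairs of slots, one for each $\epsilon$:
\[
(1,1,\epsilon)\leftrightarrow(2,2,b\epsilon)\quad\text{if }a=0,\qquad\quad
(1,2,\epsilon)\leftrightarrow(2,1,b\epsilon)\quad\text{if }a=1 .
\]
Both slots of a pair have rate exactly $\epsilon/\mu$. Let $\Sigma$ act as $S(\theta)$ in the coordinate plane of each pair, and as zero on the other slots. Outside the four intervals let $\Sigma=0$.

On each of these planes $D$ is scalar. So the propagator of \eqref{eq:y} across one interval is $\exp(\int D\,\rd t)$ times a signed permutation that exchanges the paired slots.

\smallskip
\textbf{Step 3: two turns.} The first two intervals act by
\[
(1,1,\epsilon)\to(2,2,\epsilon)\to(1,1,-\epsilon),\qquad (2,2,\epsilon)\to(1,1,\epsilon)\to(2,2,-\epsilon).
\]
The last two act in the same way on the remaining slots. Thus one turn reverses the sign $\epsilon$ of every slot. Every exchange commutes with this reversal, so in the next turn a coordinate vector visits the same slots with opposite signs.

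It follows that the propagator over the double turn $4\pi l\le\theta\le4\pi(l+1)$ is diagonal, with entries
\[
\pm\exp\int_{4\pi l}^{4\pi(l+1)}\alpha(\theta)\,\mu^{-q(\theta)}\,\frac{\rd\theta}{\dot\theta}.
\]
Here $\alpha\mu^{-q}$ is the rate of the slot being visited. We have $|\alpha|\le1$, $0\le q\le2$, and
\[
\alpha(\theta+2\pi)=-\alpha(\theta),\qquad q(\theta+2\pi)=q(\theta).
\]
The integral would vanish if $\mu$ and $\dot\theta$ were constant. By \eqref{eq:mu} and \eqref{eq:speed}, they are constant on the double turn up to factors $1+O(l^{-1/2})$. Also $\mu^{-2}=O(l^{1/5})$. So the integral is at most $Cl^{-3/10}$ times the duration of the double turn.

The interval $[t',t]$ consists of complete double turns and at most two incomplete ones. On an incomplete one,
\[
\int\big(\|D\|+\dot\theta\|\Sigma\|\big)\,\rd t\le C\theta(t)^{1/5}e^{\sqrt{\theta(t)}} .
\]
Multiplying the bounds proves the lemma.
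\end{proof}

\subsection{The cost function}
Let $\omega$ and $v$ be the derivatives of $\theta$ and $u$ along the vector field $-\nabla_\Gamma\psi$. Define a symmetric operator on $\V$ by
\[
H(p)\eta=\omega\,\Pi\eta\,\Sigma(\theta)+(vu^\top+uv^\top)\eta .
\]
The derivatives of $\theta$ grow only like powers of $1/\varrho$, and $\psi$ is flat. Hence $H$ is smooth, and flat at $Z_\#$.

Every $Z\in\E$ near $Z_\#$ has a unique nearest point $p$ on $\Gamma$, which depends smoothly on $Z$. Write
\[
Z=p+\nu,\qquad \nu=\eta+\zeta,\qquad \eta\in\V,\quad\zeta\perp\V .
\]
Both $\eta$ and $\zeta$ are orthogonal to $T_p\Gamma$, and $\eta$ is the $\V$-component of $Z$. Put
\begin{equation}\label{eq:f}
\tilde f(Z)=f_X(Z_\#)+\psi(p)-\ip{N(p)}{\nu}+\tfrac12|\nu|^2-\tfrac12\ip{H(p)\eta}{\eta}.
\end{equation}

\begin{lemma}\label{lem:f}
The function $\tilde f-f_X$ is flat at $Z_\#$. For the cost $\tilde f$, at $p\in\Gamma\setminus\{Z_\#\}$ we have $\xi(p)=-\nabla_\Gamma\psi(p)$, and the normal part of $G(p)$ is $N(p)$. Moreover,
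\begin{equation}\label{eq:G}
\ip{y}{G(p+\nu)-G(p)}=\ip{y}{-\nu+H\eta}\qquad\text{for all }y\perp T_p\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
Replace the flat functions $z_1,z_2,g,\psi,H$ by zero. By the implicit function theorem this does not change the Taylor series of the nearest-point map at $Z_\#$, so it does not change that of $\tilde f$. After the replacement, $N(p)=X-p$ and $|X-p|$ is constant, so \eqref{eq:f} equals $\frac12|p+\nu-X|^2$. This proves flatness.

Since $N(p)$ is orthogonal to $T_p\M_r\supset T_p\Gamma$, formula \eqref{eq:f} gives $G(p)=-\nabla_\Gamma\psi+N(p)$. Differentiating \eqref{eq:f} within the normal space of $\Gamma$, where $p$ is constant, gives \eqref{eq:G}.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $\chi$ be smooth, supported in the unit ball of $\E$, and equal to $1$ near $0$. Put
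\[
f=f_X+\chi\big((Z-Z_\#)/\eps'\big)(\tilde f-f_X).
\]
By flatness, $\|f-f_X\|_{C^k}\to0$ as $\eps'\to0$. A small $\eps'$ therefore gives (1), and $f=\tilde f$ near $Z_\#$.

To prove (2), consider the initial points $p+\nu\in\M_r$ with
\[
p\in\U,\qquad \theta_0:=\theta(p)>\theta_*,\qquad|\nu|<e^{-t_0},\quad\text{where } t_0:=\sqrt{\theta_0}\,e^{\sqrt{\theta_0}} .
\]
They form a nonempty open set. The constant $\theta_*$ is taken large enough for all estimates below. The flow is autonomous, so we may start the clock at $t_0$. Let $[t_0,t_1)$ be the maximal interval on which the solution exists and satisfies
\begin{equation}\label{eq:boot}
p\in\U,\qquad \theta>\theta_*,\qquad e^{\sqrt\theta}<t,\qquad|\nu|<e^{-t/4}.
\end{equation}
We work on this interval and show that $t_1=\infty$.

\smallskip
\textbf{Step 1: the base point.} By \eqref{eq:mu}, both $\sigma(p)$ and $\varrho$ exceed $1/t$. Apply Lemma \ref{lem:lin} to the points $p$ and $p+\nu$, with $Z_*=p$, $s=\sigma(p)$ and $\eps=C|\nu|/s$. It gives $\xi(Z)=\xi(p)+O(t|\nu|)$, and therefore
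\begin{equation}\label{eq:base}
\dot p=-\nabla_\Gamma\psi(p)+O(t|\nu|).
\end{equation}
The error is less than $t^{-2}<e^{-2\sqrt\theta}$, so Lemma \ref{lem:spiral} applies. By \eqref{eq:speed}, the derivative of $\sqrt\theta e^{\sqrt\theta}$ lies between $1/3$ and $1$. Hence
\begin{equation}\label{eq:clock}
t/3\le\sqrt\theta\,e^{\sqrt\theta}\le t .
\end{equation}
In particular $\theta^{1/5}e^{\sqrt\theta}\le\theta_*^{-3/10}t$. By Lemma \ref{lem:swap}, the propagator of \eqref{eq:y} from any $t'\in[t_0,t]$ to $t$ has norm at most $e^{t/100}$.

\smallskip
\textbf{Step 2: the transverse equation.} Let $y\perp T_p\Gamma$, and let $y^\perp$ be its component normal to $\M_r$ at $p$. We have $\ip{y}{\xi(p)}=0$ and $|y-P_{T_Z}y|\le|y^\perp|+Ct|\nu||y|$. So Lemma \ref{lem:lin} and \eqref{eq:G} give
\begin{equation}\label{eq:trans}
\ip{y}{\xi(Z)}=\ip{y}{-\nu+H\eta+W\nu}+O\big(t^2|\nu|^2|y|+t|\nu||y^\perp|\big).
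\end{equation}
The operator $W$ is symmetric and preserves $\V$, so it also preserves $\V^\perp$.

\smallskip
\textbf{Step 3: the component $\zeta$.} Take $y=\zeta$. Since $\eta$ is tangent to $\M_r$, Lemma \ref{lem:lin} gives $|\zeta^\perp|=|\nu^\perp|\le Ct|\nu|^2$. The vector $\zeta$ is orthogonal to $\dot p$ and $\dot\eta$. Thus, by Lemma \ref{lem:modes}(2),
\[
\tfrac12\tfrac{\rd}{\rd t}|\zeta|^2=\ip{\zeta}{\xi(Z)}\le-\tfrac13|\zeta|^2+Ct^2e^{-3t/4}.
\]
As $|\zeta(t_0)|<e^{-t_0}$, it follows that $|\zeta|\le Ce^{-t/3}$.

\smallskip
\textbf{Step 4: the component $\eta$.} Take $y\in\V$ in \eqref{eq:trans}, so that $y^\perp=0$. By \eqref{eq:base}, the quantities $\omega$ and $v$ differ from the actual derivatives $\dot\theta$ and $\dot u$ by $O(t^2|\nu|)$. Using Lemma \ref{lem:modes}(1), we obtain
\[
\dot\eta=-\eta+\Pi\eta\,(D+\dot\theta\Sigma)+(\dot uu^\top+u\dot u^\top)\eta-uu^\top\eta D_0+R,\qquad|R|\le Ct^2e^{-t/2}.
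\]
Let $\mathbf e(t)$ solve $\dot{\mathbf e}=-(\mathbf e^\top\dot u)u$, starting from a unit vector orthogonal to $u$. This equation transports orthonormal bases of $u^\perp$ to orthonormal bases of $u^\perp$. For $y=\eta^\top\mathbf e\in\R^8$, the two terms containing $\dot u$ cancel, and
\[
\dot y=-y+(D+\dot\theta\Sigma)y+R^\top\mathbf e .
\]
By Step 1 and variation of constants,
\[
|y(t)|\le e^{t/100}\Big(e^{-t}+C\int_{t_0}^te^{-(t-t')}t'^2e^{-t'/2}\,\rd t'\Big)\le Ce^{-t/3}.
\]
So $|\Pi\eta|\le Ce^{-t/3}$. The remaining component $y_0=\eta^\top u$ satisfies
\[
\dot y_0=-(I+D_0)y_0+2(\Pi\eta)^\top\dot u+R^\top u .
\]
Since $D_0\succeq0$ and $\dot u$ is bounded, also $|y_0|\le Ce^{-t/3}$.

\smallskip
\textbf{Step 5: conclusion.} We have shown that $|\nu|\le Ce^{-t/3}\le\frac12e^{-t/4}$, with $C$ independent of $\theta_*$. Together with Lemma \ref{lem:spiral} and \eqref{eq:clock}, this shows that no condition in \eqref{eq:boot} fails at a finite time. Moreover $\sigma(Z)\ge\sigma(p)/2\ge1/(2t)$, so on bounded time intervals the solution stays in a compact subset of $\M_r$. Hence $t_1=\infty$.

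By \eqref{eq:clock}, $\theta\to\infty$, and then $\varrho\to0$ by \eqref{eq:mu}. Therefore $Z_t\to Z_\#$ and $\xi(Z_t)=-\nabla_\Gamma\psi(p)+O(t|\nu|)\to0$.
\end{proof}

\section{Escape at rank $r-1$ for every cost}\label{sec:one}

The next theorem shows that the rank in Theorem \ref{thm:main} is the largest possible. Its proof uses the time rescaling of \cite{HLZ}. The smallest singular vectors need not converge, so we use a moving cone in place of a stable manifold theorem.

\begin{theorem}[Asymptotic escape of $\mathcal S_{r-1}$]\label{thm:one}
Let $f\in C^2(\E)$, in case (G) or (P). The set of $Z_0\in\M_r$ whose trajectory converges to a point of $\mathcal S_{r-1}$ as $t\to\infty$ has measure zero.
\end{theorem}

\begin{proof}
Fix $Z_\#\in\mathcal S_{r-1}$ and let $G_\#=G(Z_\#)$. In this proof a prime denotes the derivative in the time $\tau$ defined by $\rd\tau=\rd t/\sigma(Z_t)$.

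\smallskip
\textbf{Step 1: if $Z_t\to Z_\#$, then $\xi(Z_t)\to0$.} Eventually $\sigma$ is a simple eigenvalue of $Z_t$. Its unit eigenvector $q$ satisfies $\xi q=Gq$, so
\[
\sigma'=\sigma\,q^\top Gq,\qquad q'=\sigma(\sigma I-Z)^\dagger Gq .
\]
In case (G), changing the sign of the second block of $q$ gives the eigenvector $\bar q$ for $-\sigma$. It satisfies $\bar q^\top Gq=0$ and $|G\bar q|=|Gq|$. The other nonzero eigenvalues of $Z_t$ stay away from zero, and $G$ tends to zero on their eigenvectors because $G_\#Z_\#=0$. Hence, with $\lambda=q^\top G_\#q$,
\[
q'=G_\#q-\lambda q+o(1),\qquad\lambda'=2|G_\#q-\lambda q|^2+o(1).
\]
The norm $|G_\#q-\lambda q|$ is at least the distance from $\lambda$ to the spectrum of $G_\#$. So each level outside this spectrum can eventually be crossed only upward, and $\lambda$ converges.

A positive limit would make $\sigma$ increase. A negative limit would make $t=\int\sigma\,\rd\tau$ bounded. Thus $\lambda\to0$, and so $\int_\tau^{\tau+1}|G_\#q|^2\to0$. Since $q'$ is bounded, $G_\#q\to0$. Therefore $GP\to0$ and $\xi\to0$.

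\smallskip
\textbf{Step 2: a local null set.} For small $\delta>0$, let $\mathcal T$ be the Borel set of points whose trajectories satisfy $|Z_t-Z_\#|\le\delta^2$ and $|\xi(Z_t)|\le\delta^2$ for all $t\ge0$. Let $3\gamma$ be the smallest modulus of a nonzero eigenvalue of $G_\#$.

Along a trajectory in $\mathcal T$, put $A=\sigma W_{Z_t}$. We have $N=G_\#+O(\delta^2)$, and $\sigma/\sigma_i=O(\delta^2)$ for $i<r$. By Lemma \ref{lem:W}, the operator $A$ has no eigenvalue in $(\gamma,2\gamma)$, and it has an eigenvalue above $2\gamma$. By \eqref{eq:wedin}, $\|A'\|=O(\delta^2)$.

Suppose that a second trajectory $\tilde Z_t$ lies in $\mathcal T$, and that $\Delta=\tilde Z_t-Z_t$ starts in the cone of Lemma \ref{lem:cone} with $0<|\Delta|<\delta\sigma$. While $|\Delta|\le\delta\sigma$, Lemma \ref{lem:lin} gives
\[
\Delta'=\sigma\big(\xi(\tilde Z_t)-\xi(Z_t)\big)=A\Delta+O(\delta)|\Delta| .
\]
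By Lemma \ref{lem:cone}, $\Delta$ stays in the cone and grows exponentially until $|\Delta|=\delta\sigma$. At that moment $|A\Delta|\ge\sqrt2\gamma|\Delta|$, so $|\xi(\tilde Z_t)-\xi(Z_t)|\ge\gamma\delta$. For small $\delta$ this exceeds $2\delta^2$, a contradiction.

Thus near each of its points, $\mathcal T$ misses an open cone around a tangent direction. It has no Lebesgue density point, and so it is null.

\smallskip
\textbf{Step 3: conclusion.} Countably many of the open balls $B(Z_\#,\delta^2)$ from Step 2 cover $\mathcal S_{r-1}$. By Step 1, a trajectory that converges to a point of $\mathcal S_{r-1}$ lies in one of the corresponding sets $\mathcal T$ at some integer time. The flow maps are local diffeomorphisms, so the initial points form a null set.
\end{proof}

\begin{remark}
For the exact cost of \cite{HLZ}, namely $f_X$ with $X\succeq0$ in case (P), a volume argument covers all ranks. Here $N=P^\perp XP^\perp\succeq0$, and $\operatorname{div}\xi=-d+\tr N\,\tr Z^\dagger\ge-d$. Along a trajectory converging to a spurious critical point, $\tr G$ has a positive limit, $\tr Z^\dagger\to\infty$, and $\int|\xi|^2\rd t<\infty$. So $\operatorname{div}\xi\ge1$ outside a set of times of finite measure, and the Jacobian of the flow tends to infinity. Bounded subsets of $\M_r$ have finite volume, so by Fatou's lemma these trajectories start in a null set.
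\end{remark}

\section{A quantitative bound at every rank}\label{sec:time}

In this section we work in case (G), so $d=r(m+n-r)$. We assume that $f\in C^2(\E)$, and that on the unit ball $|\nabla f|\le1$ and $\nabla f$ is $1$-Lipschitz. The initial point $Z_0$ is random. It takes values in a sublevel set of $f|_{\M_r}$ contained in the unit ball, and it has a density bounded by $M\ge1$. Any $C^2$ cost with a bounded sublevel set takes this form after rescaling $Z$ and $f$.

\begin{theorem}[Time spent near spurious critical points]\label{thm:time}
Almost surely the gradient flow exists for all $t\ge0$, and the following hold.
\begin{enumerate}
\item Let $0<\delta<1$. With probability at least $1-\delta$, for all $T\ge1$ and all $s,g\in(0,1]$,
\[
\operatorname{meas}\big\{t\le T:\ \sigma(Z_t)\le s,\ \|N(Z_t)\|\ge g\big\}\le C\,\frac{\sqrt{rT}\,d^2B^2}{g^4}\,s,
\]
where $B=\log(M/\delta)+d\big(T+\log(d/(sg))\big)$.
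\item Almost surely, if $Z_t$ converges to a spurious critical point, then the trajectory has infinite length.
\end{enumerate}
\end{theorem}

\begin{remark}
Two consequences are worth stating.
\begin{enumerate}
\item Suppose that $\eps^{-2}\ge\log d+d^{-1}\log(M/\delta)$, and take $T=8\eps^{-2}$ and $g=\eps$. The time with $|\xi|>\eps$ is at most $T/4$. So with probability at least $1-\delta$, at least half of the times $t\le T$ satisfy $|\grad f(Z_t)|\le\eps$ together with
\[
\|\nabla f(Z_t)\|\le2\eps\qquad\text{or}\qquad\sigma(Z_t)\ge c\,\eps^7/(\sqrt r\,d^4).
\]
\item If $f$ is real analytic, bounded gradient trajectories on $\M_r$ have finite length, by the Kurdyka--\L ojasiewicz inequality on definable manifolds \cite{Kur,BDLS}. So in case (G) the cost in Theorem \ref{thm:main} cannot be analytic. In particular, $f_X$ and $f$ have the same Taylor series at $Z_\#$, while the basin of $Z_\#$ is null for one and has interior for the other.
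\end{enumerate}
\end{remark}

The proof compares two facts. Near a spurious critical point, a random trajectory must keep moving in the distance $\rho_s$. On the other hand, a deterministic identity limits the total amount of such motion.

\subsection{The flow cannot rest}

\begin{lemma}[Density bound]\label{lem:dens}
Almost surely the flow is global, and $\sigma(Z_t)\ge e^{-2dt}$ for all large $t$. The density of $Z_t$ is at most $Me^{dt}$.
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:W} and \ref{lem:lin},
\[
\operatorname{div}\xi=\tr W_Z-\tr(P_{T_Z}\nabla^2f\,P_{T_Z})\ge-d .
\]
Liouville's formula gives the density bound on the event that the lifetime $t_+$ exceeds $t$.

In singular value coordinates, the volume of $\M_r$ has density proportional to $\prod_i\sigma_i^{m+n-2r}\prod_{i<j}(\sigma_i^2-\sigma_j^2)$. Since $m+n-2r\ge2$, the integral $I$ of $\sigma^{-2}$ over the part of $\M_r$ in the unit ball is finite. As $|\dot\sigma|\le1$, the total variation of $1/\sigma(Z_t)$ on $[0,\min(T,t_+))$ has expectation at most $MIe^{dT}$. The trajectory is bounded, so it can end only by losing rank. Hence $t_+=\infty$ almost surely. Markov's inequality and the Borel--Cantelli lemma give the lower bound on $\sigma$.
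\end{proof}

From now on $\eps=c_0g/d$, where $c_0$ is a small absolute constant.

\begin{lemma}[Resting points are rare]\label{lem:thin}
Let $s\le\eps$ and $\tau>0$. Let $\mathcal Q$ be the set of $Z\in\M_r$ with $s/4\le\sigma(Z)\le2s$ and $\|N(Z)\|\ge g/2$ whose trajectory stays, for time $\tau$, in the unit ball and within $\rho_s$-distance $2\eps$ of $Z$. Then
\[
\vol\mathcal Q\le\eps^{-Cd}e^{-g\tau/(8s)} .
\]
\end{lemma}

\begin{proof}
On $\mathcal Q$, the matrices $Z$, $P$ and $sZ^\dagger$ have bounded norm and rank at most $2r$. Write each as a product of two bounded factors with $2r$ columns, and take nets for the factors. This covers $\mathcal Q$ by $\eps^{-Cd}$ balls of $\rho_s$-radius $\eps$ centered in $\mathcal Q$. Fix one of them, with center $Z_*$, and let $\mathcal Q_*$ be its intersection with $\mathcal Q$.

On the $d$-dimensional space $T_{Z_*}$, the operator $W_{Z_*}$ has top eigenvalue at least $g/(4s)$. Let $e$ be a top eigenvector. The interval $(g/(8s),g/(4s))$ contains an open interval of length $\gamma=g/(8sd)$ that is free of eigenvalues.

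Let $\Delta$ be the difference of two trajectories starting in $\mathcal Q_*$, and let $x=P_{T_{Z_*}}\Delta$. Both stay within $\rho_s$-distance $3\eps$ of $Z_*$ for time $\tau$. For small $c_0$, Lemma \ref{lem:lin} gives
\[
|\Delta|\le2|x|,\qquad|\dot x-W_{Z_*}x|\le C(1+\eps/s)|x|\le\gamma|x|/20 .
\]
If $x(0)$ is parallel to $e$, then Lemma \ref{lem:cone} yields $2\ge|x(\tau)|\ge e^{g\tau/(8s)}|x(0)|$.

So the projection of $\mathcal Q_*$ to $T_{Z_*}$ meets each line parallel to $e$ in a set of diameter at most $2e^{-g\tau/(8s)}$. This projection lies in the unit ball, and it is injective with a $2$-Lipschitz inverse. Fubini's theorem gives $\vol\mathcal Q_*\le C^de^{-g\tau/(8s)}$.
\end{proof}

\begin{lemma}[Forced motion]\label{lem:move}
Let $\tau=C_1Bs/g$, where $C_1$ is a large absolute constant. With probability at least $1-\delta$, the following holds for all integers $T\ge1$ and all $s,g\in\{1,\frac12,\frac14,\dots\}$ with $s\le\eps$. Whenever
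\begin{equation}\label{eq:bad}
t\le T,\qquad s/2<\sigma(Z_t)\le s,\qquad\|N(Z_t)\|\ge g,
\end{equation}
the trajectory reaches $\rho_s$-distance $\eps$ from $Z_t$ by time $t+2\tau$.
\end{lemma}

\begin{proof}
If this fails for a triple $(T,s,g)$, then $Z_{t'}\in\mathcal Q$ for all $t'$ in an interval of length $\tau$ inside $[0,T+\tau]$. By Markov's inequality and Lemma \ref{lem:dens}, the probability of this is at most $\tau^{-1}Me^{d(T+\tau)}\vol\mathcal Q$. We have $\tau\ge s$ and $d\tau\le g\tau/(16s)$. So by Lemma \ref{lem:thin} the probability is at most
\[
s^{-1}Me^{dT}\eps^{-Cd}e^{-C_1B/16}\le\tfrac14\delta\,s\,g\,e^{-T}.
\]
Now sum over all triples.
\end{proof}

\subsection{A bound on the total motion}
Let $E_s=s(s^2I+Z^2)^{-1/2}$. This matrix is a smoothed projection onto the eigenvectors of $Z$ whose eigenvalues have size at most $s$.

\begin{lemma}\label{lem:virial}
Every trajectory in the unit ball satisfies
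\[
\int_0^T|E_s\xi E_s|^2\,\rd t\le s\sqrt r\,\big(2+\sqrt{2T}\big).
\]
At times when $\sigma(Z)\ge s/4$, it also satisfies $\|\dot P\|+s\|\frac{\rd}{\rd t}Z^\dagger\|\le C|E_s\xi E_s|/s$.
\end{lemma}

\begin{proof}
Let $\varphi(\lambda)=\lambda/\sqrt{s^2+\lambda^2}$. This function is odd and bounded by one, so $\varphi(Z)\in\E$ and $|\varphi(Z)|\le\sqrt r$. Work in an eigenbasis of $Z$, with eigenvalues $\lambda_i=s\tan\alpha_i$, $|\alpha_i|<\pi/2$. By the Daleckii--Krein formula \cite[Theorem V.3.3]{Bha}, the $(i,j)$ entry of $\frac{\rd}{\rd t}\varphi(Z)$ is $\xi_{ij}$ times the divided difference
\[
\frac{\varphi(\lambda_i)-\varphi(\lambda_j)}{\lambda_i-\lambda_j}
=\frac{\cos\alpha_i\cos\alpha_j}{s}\cdot\frac{\cos\frac{\alpha_i+\alpha_j}2}{\cos\frac{\alpha_i-\alpha_j}2}
\ge\frac{\cos^2\alpha_i\cos^2\alpha_j}{s}.
\]
The inequality holds because $\cos\frac{\alpha_i+\alpha_j}2\ge\frac12(\cos\alpha_i+\cos\alpha_j)\ge\cos\alpha_i\cos\alpha_j$.

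In this basis $N$ is supported on the entries with $\lambda_i=\lambda_j=0$, and $\xi$ vanishes on those entries. Hence $N$ drops out of the following computation:
\[
\frac{\rd}{\rd t}\ip{\varphi(Z)}{G}=\Big\langle\frac{\rd}{\rd t}\varphi(Z),\xi\Big\rangle+\ip{\varphi(Z)}{\dot G}\ge\frac1s|E_s\xi E_s|^2-\sqrt r\,|\xi| .
\]
Integrate, using $|\ip{\varphi(Z)}{G}|\le\sqrt r$ and $\int|\xi|^2\rd t\le2$. This gives the first claim.

If $\sigma\ge s/4$, then $P^\perp$ and $sZ^\dagger$ are each equal to $E_s$ times a bounded function of $Z$. The second claim now follows by differentiating \eqref{eq:wedin}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:time}}]
We work on the events of Lemmas \ref{lem:dens} and \ref{lem:move}.

(1) After changing the constant, we may assume that $T$ is an integer and that $s,g$ are powers of $1/2$. Let $\mathcal I$ be the set of times satisfying \eqref{eq:bad}. We claim that
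\begin{equation}\label{eq:I}
\operatorname{meas}\mathcal I\le C\sqrt{rT}\,\tau^2/(s\eps^2).
\end{equation}
If $\tau>\eps/4$, this is trivial because $\tau/s\ge B\ge T$. Otherwise $s\le\tau\le\eps/4$, and Lemma \ref{lem:move} applies to every $t\in\mathcal I$.

Up to the first time at which the $\rho_s$-distance from $Z_t$ equals $\eps$, we have $\sigma\ge s/4$. The first term of $\rho_s$ contributes at most $2\tau\le\eps/2$, so the other two contribute at least $\eps/2$. Lemma \ref{lem:virial} and the Cauchy--Schwarz inequality give
\[
\int_t^{t+2\tau}|E_s\xi E_s|^2\ge c\,\eps^2s^2/\tau .
\]
By Lemma \ref{lem:virial} again, a $2\tau$-separated subset of $\mathcal I$ has at most $C\sqrt{rT}\,\tau/(s\eps^2)$ points. This proves \eqref{eq:I}.

The right side of \eqref{eq:I} is a constant times $\sqrt{rT}d^2B^2s/g^4$. Replacing $s$ by $2^{-j}s$ multiplies $B$ by at most $1+j$. Summing over $j\ge0$ proves (1).

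(2) Suppose that $Z_t$ converges to a spurious critical point $Z_\#$. Fix a power $g$ of $1/2$ with $g<\|G(Z_\#)\|/3$. Let $T$ be a large integer and let $t\in[T/2,T]$.

If $\|N(Z_t)\|<g$, then the speed exceeds $g$ near time $t$. Otherwise choose $s$ as in \eqref{eq:bad}. Since $s\ge e^{-2dT}$, the ratio $B/T$ stays bounded as $T\to\infty$. Since $s\to0$, we have $s\le\eps$ and $2\tau\le T$. By Lemmas \ref{lem:move} and \ref{lem:lin}(1), the trajectory travels at least $c\eps s$ during $[t,t+2\tau]$.

In both cases $t$ is the left endpoint of an interval in $[T/2,2T]$ on which the mean speed is at least $\kappa/T$, where $\kappa>0$ does not depend on $t$ or $T$. By the Vitali covering lemma, the length traveled during $[T/2,2T]$ is at least $\kappa/10$. So the total length is infinite. Finally, let $\delta\to0$.
\end{proof}

\section{Discussion}\label{sec:disc}
An unbounded negative Hessian eigenvalue does not by itself make a spurious critical point repelling. At rank $r-1$ the unstable modes are separated from the others by a persistent gap, and escape holds for every cost. At rank $r-2$ the gaps can close again and again, and an open set can be captured. For general matrices, a proof of almost sure escape at all ranks must therefore use more than smoothness and convexity. Finite length of the trajectories is enough.

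Several questions remain. Our results concern the gradient flow, and we have not proved discrete versions, either for a constant step or for the step $\alpha\sigma_r(Z_k)$ of \cite{HLZ}. The construction uses a repeated singular value of $X$ and a finely tuned perturbation, so it says nothing about typical costs. Finally, in our example $\sigma(Z_t)$ decays like a power of $1/\log t$, while Theorem \ref{thm:time} only excludes decay faster than about $t^{-3/2}$. We do not know the fastest possible rate.

\appendix
\section{Auxiliary lemma}

\begin{lemma}[Invariant cone]\label{lem:cone}
Let $A(t)$ be a $C^1$ family of symmetric operators with no eigenvalue in $(\lambda,\lambda+\gamma)$, where $\lambda\ge0$ and $\gamma>0$. Assume that $\|\dot A\|\le\gamma^2/20$ and $|\dot x-Ax|\le\gamma|x|/20$. Let $x_+$ and $x_-$ be the spectral components of $x$ above and below the gap. If $x$ is initially nonzero and lies in the cone $|x_+|\ge|x_-|$, then it stays in this cone, and $|x_+|$ grows at exponential rate at least $\lambda+\gamma/2$.
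\end{lemma}

\begin{proof}
By the $\sin\Theta$ theorem \cite[Section VII.3]{Bha}, the derivative of the spectral projection has norm at most $\|\dot A\|/\gamma\le\gamma/20$. Hence
\[
\tfrac{\rd}{\rd t}|x_+|\ge(\lambda+\gamma)|x_+|-\tfrac{\gamma}{10}|x|,\qquad
\tfrac{\rd}{\rd t}|x_-|\le\lambda|x_-|+\tfrac{\gamma}{10}|x| .
\]
In the cone, $|x|\le\sqrt2|x_+|$. So $|x_+|-|x_-|$ has positive derivative on the boundary of the cone, and the first inequality gives the growth rate.
\end{proof}

\section{Proof of Lemma \ref{lem:spiral}}\label{app:spiral}

We use the coordinate $x\in\R^2$ on $\Gamma$. The induced metric is smooth at $x=0$.

\smallskip
\noindent\textbf{Step 1: coordinates along a spiral.} Let $x(\tau)=(\cos\tau,\sin\tau)/\log\tau$. Let $h_0(\tau)$ be its speed and $\mathbf n(\tau)$ its unit normal, both in the induced metric. The vector $(\log\tau)\,x'(\tau)$ has Euclidean norm at least one, and it is bounded together with all its derivatives. So $h_0\asymp1/\log\tau$, and all derivatives of $h_0$ and $\mathbf n$ are bounded. Define
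\[
F(\tau,w)=\exp_{x(\tau)}\big(w\,\mathbf n(\tau)\big),\qquad\tau>\tau_1,\quad|w|<2\tau^{-2},
\]
with $\tau_1$ large. All derivatives of $F$ are bounded. By the Gauss lemma, the metric in these coordinates is $h^2\rd\tau^2+\rd w^2$, with $h=h_0+O(|w|)$. In particular $\|DF^{-1}\|\le C\log\tau$.

The map $F$ is injective. Indeed, suppose that $F(\tau,w)=F(\tau',w')$ with $\tau\le\tau'$. Comparing radii gives $1/\log\tau-1/\log\tau'\le C\tau^{-2}$, so $\tau'-\tau\le C\tau^{-1}\log^2\tau$. At this distance the variation of $DF$ is much smaller than $\|DF^{-1}\|^{-1}$, so the two points coincide. The derivatives of $F^{-1}$ of each order are bounded by powers of $\log\tau$.

Choose the branch of $\theta$ that equals $\tau$ on $w=0$. Then
\begin{equation}\label{eq:polar}
\begin{gathered}
1/\varrho=\log\tau+O(\tau^{-2}\log^2\tau),\qquad\theta=\tau+O(\tau^{-2}\log\tau),\\
\partial_\tau\theta=1+O(\tau^{-2}\log^2\tau),\qquad\partial_w\theta=O(\log\tau).
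\end{gathered}
\end{equation}
The first line gives \eqref{eq:mu}.

\smallskip
\noindent\textbf{Step 2: the function.} Let $\chi$ be smooth, equal to $1$ on $[-1,1]$, and supported in $(-2,2)$. On the image of $F$ put
\[
\psi=\chi(\tau^2w)\,\Psi(\tau-w^2),\qquad\Psi(\tau)=\int_\tau^\infty h_0(y)^2e^{-\sqrt y}\,\rd y,
\]
and put $\psi=0$ elsewhere. We restrict to a disc around $x=0$ that excludes the outer end of the spiral. Then $\psi$ is smooth on the punctured disc. Each of its derivatives is $O(\tau^Ce^{-\sqrt\tau})$, which tends to zero faster than every power of $\varrho$. So $\psi$ is smooth and flat at $x=0$.

\smallskip
\noindent\textbf{Step 3: the motion.} Let $\U$ be the image of $\{\tau>\tau_2,\ |w|<\tau^{-2}\}$, with $\tau_2$ large. On $\U$, the vector field $-\nabla_\Gamma\psi$ has $\tau$-component
\[
V=-h^{-2}\Psi'(\tau-w^2)=e^{-\sqrt\tau}\big(1+O(1/\tau)\big)
\]
and $w$-component $-2wh^2V$. A curve as in the lemma therefore satisfies
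\[
\dot\tau=V+O(V^2\log\tau),\qquad\dot w=-2wh^2V+O(V^2).
\]
With \eqref{eq:polar}, this gives \eqref{eq:speed}. The coordinate $\tau$ increases at a bounded rate, so the curve could leave $\U$ only through $|w|=\tau^{-2}$. There,
\[
\tfrac{\rd}{\rd t}\big(\tau^2|w|\big)=(2/\tau-2h^2)V+O(\tau^2V^2)<0,
\]
because $h^2\asymp1/\log^2\tau$. Hence the curve stays in $\U$. \qed

\end{document}
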